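\documentclass[a4paper,10pt]{article}
\usepackage[american]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Mfix}{\mathcal{M}_{\mathrm{fix}}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{The Characterization Problem for the Union-Free Generic Depth\\ on Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The union-free generic (ufg) depth describes a distribution of partial orders by assigning a centrality value to every order. We ask when the distribution can be recovered from these values. For total orders, and more generally for partial orders with a common comparability graph, we give a complete answer. Apart from distributions with at most two atoms, two different distributions in this class have the same depth function if and only if they are \emph{parity twins}, an explicit family supported on Boolean cubes. In particular, the depth determines the distribution within the class unless the number of atoms is a power of two. For arbitrary partial orders, we prove that every large sample in general position is determined by its depth function and its size, and that almost every distribution is determined up to finitely many alternatives. In contrast to total orders, positivity does not suffice here: from five items on, there are different strictly positive distributions with the same depth function. As a consequence of the classification, we obtain a consistent depth-based test for comparing two benchmark suites under several performance measures.
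\end{abstract}

\noindent\textbf{Keywords:} partial orders, data depth, characterization problem, identifiability, rankings, benchmarking

\section{Introduction}

\textit{Depth functions} order the points of a sample space from the center of a distribution outwards. Blocher, Schollmeyer, Jansen and Nalenz~\cite{bsjn23} carried the simplicial depth~\cite{liu90} over to samples in which every observation is a \textit{partial order}. Such samples arise when algorithms are compared on many data sets under several performance measures. Their \textit{union-free generic (ufg) depth} has since been applied to classifiers and optimizers (see~\cite{bsnj24,rb24}) and extended to other types of data (see~\cite{bs24}).

The purpose of the ufg depth is to describe how the orders are \textit{distributed}, rather than to aggregate them into one order. It therefore matters how much of the distribution the depth function retains. If two populations of data sets have the same depth function, no comparison of their depth functions can separate them, however large the samples are. Whether a depth function determines the distribution is known as the \textit{characterization problem}, and it is one of the basic problems of the theory of data depth. This paper studies it for the ufg depth.

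We first delimit our results from the closest earlier work. In~\cite{bsjn23,bsnj24} it is shown that the ufg depth is not a function of the frequencies of the pairwise comparisons, and that its zeros carry information on the pairs that occur in all or in none of the observations. To the best of our knowledge, nothing is known about recovering the distribution itself. The generalized Tukey depth of~\cite{bsj22} and the ranking depth of~\cite{goibert22} with Kendall's distance depend only on the pairwise frequencies, so they cannot determine a distribution on three or more items. The mean embedding of the Mallows kernel does determine a distribution of total orders (see~\cite{mania18}). It is linear in the distribution and relies on a metric, whereas the ufg depth is a ratio of polynomials and relies only on a closure operator.

In $\mathbb{R}^d$, the halfspace depth characterizes finitely supported distributions (see~\cite{sr99,koshevoy02}) but not all distributions (see~\cite{nagy21}, and~\cite{ln22} for partial reconstruction). Nagy~\cite{nagy21} asks for a complete description of the distributions that it characterizes. Our main result is a description of this kind for the ufg depth: for total orders, and for tuples of total orders, we list \textit{all} pairs of distributions with equal depth. We then treat arbitrary partial orders, where we prove both positive and negative results.

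Section~\ref{prel} recalls the ufg depth. Section~\ref{sec:twins} introduces parity twins and general position. Section~\ref{sec:properties} presents the results, whose formal statements and proofs are collected in the appendix. Section~\ref{sec:comparison} draws consequences for benchmarking, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{prel}

Let $M=\{1,\dots,m\}$ and let $\Pcal$ be the set of all \textit{partial orders (posets)} on $M$. We omit the reflexive pairs, so a poset is an irreflexive and transitive subset of $M\times M$, and the trivial poset is $p_\Delta=\emptyset$. We read $(a,b)\in p$ as ``$a$ outperforms $b$''. The \textit{comparability graph} of $p$ has an edge $\{a,b\}$ whenever $(a,b)\in p$ or $(b,a)\in p$.

Following~\cite{bsjn23}, the \textit{closure} of a nonempty set $S\subseteq\Pcal$ is
\[
\gamma(S)=\Bigl\{p\in\Pcal \Bigm| \bigcap S\subseteq p\subseteq\bigcup S\Bigr\}.
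\]
The family $\Sscr$ of \textit{ufg sets} consists of all $S$ such that $S\subsetneq\gamma(S)$ and $\gamma(S)$ is not a union of closures of proper subsets of $S$. Equivalently, $\#S\ge2$ and some \textit{witness} $q\in\gamma(S)$ lies in none of the sets $\gamma(S\setminus\{x\})$, $x\in S$. For a distribution $\nu$ on $\Pcal$, the \textit{weight} of $S$ is $\nu^S=\prod_{x\in S}\nu(x)$. Set
\[
U(p,\nu)=\sum_{S\in\Sscr:\ p\in\gamma(S)}\nu^S,\qquad Z(\nu)=\sum_{S\in\Sscr}\nu^S .
\]
The \textit{ufg depth} is $D(p,\nu)=U(p,\nu)/Z(\nu)$ if $Z(\nu)>0$, and zero otherwise. The \textit{empirical ufg depth} of a sample is the depth of its empirical distribution. Two distributions have \textit{the same depth} if their depth values agree at every $p\in\Pcal$. An \textit{atom} of $\nu$ is a poset of positive probability.

\section{Parity Twins and General Position}\label{sec:twins}

For a graph $G$ on $M$ with edge set $E$, let $\Ocal_G$ be the set of posets with comparability graph $G$. For the complete graph these are the total orders. Let $\Mfix$ be the class of distributions that are concentrated on some $\Ocal_G$, where $G$ may depend on the distribution. After fixing a reference direction for each edge, we regard $\Ocal_G$ as a subset of $\{0,1\}^E$.

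For $x\in\{0,1\}^E$ and $B\subseteq E$, let $x+B$ arise from $x$ by reversing the coordinates in $B$. Given pairwise disjoint nonempty \textit{blocks} $B_1,\dots,B_d\subseteq E$, we call
\[
C=\{x+\omega_1B_1+\dots+\omega_dB_d\mid\omega\in\{0,1\}^d\}
\]
a \textit{cube} of dimension $d$ and identify it with $\{0,1\}^d$. Its \textit{parity} is $\chi(\omega)=(-1)^{\omega_1+\dots+\omega_d}$. Two points of $C$ are \textit{neighbors} if they differ in one $\omega_j$. Fixing some of the $\omega_j$ gives a \textit{subcube}, and fixing exactly one gives a \textit{facet}.

Two distributions $\nu,\nu'$ are \textit{parity twins} if they are concentrated on a cube $C\subseteq\Ocal_G$ of dimension $d\ge2$ and satisfy
\begin{equation}\label{eq:twins}
\nu\propto\pi\cdot(1+\theta\chi),\qquad \nu'\propto\pi\cdot(1-\theta\chi),
\end{equation}
where $0<|\theta|\le1$ and
\begin{enumerate}
\item[(T1)] $\pi$ is a strictly positive distribution under which $\omega_1,\dots,\omega_d$ are independent,
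\item[(T2)] $\pi(\omega_j=1)\ne1/2$ for at most two indices $j$.
\end{enumerate}

\begin{example}
We write total orders from best to worst. The orders $123$, $213$, $312$, $321$ form a cube of dimension two. One block exchanges $1$ and $2$, and the other moves $3$ past both. The samples
\[
(123,123,321,321,213,312)\quad\text{and}\quad(123,321,213,213,312,312)
\]
are parity twins with $\theta=1/3$. In both, each observed order has depth $9/13$ and $p_\Delta$ has depth $5/13$.
\end{example}

\begin{example}
The samples $(1234,2143,3421,4312)$ and $(2134,1243,3412,4321)$ are parity twins with $d=3$ and $\theta=1$. They have no observation in common. More generally, place the items at the leaves of a binary tree and allow the two subtrees of each inner node to be exchanged. This gives a cube of total orders of dimension $m-1$, a group-separable domain in the sense of social choice theory (cf.~\cite{inada64}).
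\end{example}

For arbitrary posets we use a second notion. A sample $(x_1,\dots,x_n)$ is in \textit{$\ell$-general position} if for all disjoint $J,J'\subseteq\{1,\dots,n\}$ with $\#J+\#J'\le\ell$, some pair $(a,b)$ belongs to every $x_j$ with $j\in J$ and to no $x_j$ with $j\in J'$. In the terminology of~\cite{ks73}, the observations form an $\ell$-independent family of sets.

\section{Identification Properties of the UFG Depth}\label{sec:properties}

\subsection{Posets with a Common Comparability Graph}

Point masses have depth zero everywhere. A distribution in $\Mfix$ with two atoms $x,y$ has the indicator function of $\gamma(\{x,y\})$ as its depth, whatever its probabilities are. Beyond these trivial cases,
\begin{center}
\textbf{(I1)} \textit{two different distributions in $\Mfix$ have the same depth if and only if they are parity twins,}
\end{center}
see Theorem~\ref{th:classification}. No assumption on the supports or the probabilities is made, so the statement covers populations and finite samples alike. Since a parity twin has $2^d$ or $2^{d-1}$ atoms,
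\begin{center}
\textbf{(I2)} \textit{the depth determines a distribution within $\Mfix$\\ unless its number of atoms is a power of two.}
\end{center}
A distribution with at least three atoms has at most one twin, see Corollary~\ref{cor:power}. For $m\ge3$, the number $m!$ is not a power of two. Hence every strictly positive distribution of total orders, for instance every mixture of Mallows or Plackett--Luce models, is determined among all distributions of total orders.

The proof uses that the depth is defined on all posets, even if only total orders are observed. The ufg sets of total orders are the minimal realizers of dimension theory (cf.~\cite{mr77}). A M\"obius inversion (cf.~\cite{rota64}), as familiar from belief functions (cf.~\cite{shafer76}), extracts from the depth the total weight of the minimal realizers of each poset. The main step is a rigidity statement for these weights, Lemma~\ref{lem:rigidity}.

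\subsection{Arbitrary Posets}

If the incomparabilities vary between the observations, this inversion is no longer available. Nevertheless,
\begin{center}
\textbf{(I3)} \textit{a large sample in general position is determined by its depth and its size.}
\end{center}
More precisely, $\ell$-general position with $\ell$ of order $\log n/\log\log n$ suffices, and the competing sample may consist of any $n$ or fewer posets, see Theorem~\ref{th:general}. The proof shows that the small ufg sets whose closures contain a given poset form an intersecting family. It then uses a counting argument that is standard in connection with the Erd\H{o}s--Ko--Rado theorem~\cite{ekr61}.

For populations, the depth provides $\#\Pcal$ values for $\#\Pcal-1$ unknown probabilities. Although there is almost no redundancy, for $m\ge3$
\begin{center}
\textbf{(I4)} \textit{almost every distribution on $\Pcal$ is determined up to finitely many alternatives.}
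\end{center}
The same holds for distributions on any set $\Acal\subseteq\Pcal$ that contains all posets with at most two pairs, but not on every set $\Acal$, see Theorem~\ref{th:finite}.

Finally, the consequence of (I2) for positive distributions does not extend to $\Pcal$. For every $m\ge5$,
\begin{center}
\textbf{(I5)} \textit{there are different strictly positive distributions on $\Pcal$ with the same depth,}
\end{center}
see Theorem~\ref{th:counter}. In our construction most of the mass lies on $p_\Delta$. Given that any comparison occurs, item $1$ is almost always the winner under the first distribution and almost always the loser under the second.

\section{Consequences for Comparing Machine Learning Algorithms}\label{sec:comparison}

Suppose that $m\ge3$ algorithms are evaluated under $r$ performance measures, without ties. In~\cite{bsjn23}, a data set is represented by its \textit{dominance poset}, which contains $(a,b)$ if $a$ outperforms $b$ under all measures. For $r\ge2$, every poset with at most two pairs arises in this way, so (I4) applies to the set of all dominance posets. If all performance values are independent draws from one continuous distribution and $m$ is at least a fixed positive power of $n$, then (I3) applies with probability tending to one, see Corollary~\ref{cor:random}. On the other hand, every poset on five items is the intersection of two total orders. Hence (I5) occurs already with five algorithms and two measures.

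A different representation avoids this ambiguity. Place the $r$ rankings side by side, that is, use the poset on $M\times\{1,\dots,r\}$ in which $(a,j)$ outperforms $(b,j)$ if $a$ outperforms $b$ under measure $j$. Its comparability graph is always a disjoint union of $r$ complete graphs, so (I1) applies. If each of the $(m!)^r$ outcomes has positive probability, the ufg depth determines the joint distribution of the $r$ rankings, and with it the distribution of the dominance poset.

This also yields a test, which is one of the goals named in~\cite{bsjn23}. Take independent i.i.d.\ samples from $\nu,\nu'\in\Mfix$, neither a point mass, with empirical distributions $\nu_n,\nu'_{n'}$. Use
\[
T=\max_{p\in\Pcal}\,|D(p,\nu_n)-D(p,\nu'_{n'})|
\]
in a permutation test of $\nu=\nu'$. The test keeps its level for all sample sizes. Let $n,n'\to\infty$ with $n/(n+n')\to c\in(0,1)$. The depth is continuous where $Z>0$, so $T$ converges to $\max_p|D(p,\nu)-D(p,\nu')|$. After a random permutation, both empirical distributions converge in probability to $c\nu+(1-c)\nu'$, so the critical value tends to zero. By (I1), the power tends to one against every alternative other than parity twins and two-atom distributions with the same closure.

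\section{Conclusion}\label{sec:conclusion}

We have solved the characterization problem for the ufg depth within the class of posets with a common comparability graph. For arbitrary posets, we have shown that the depth identifies samples in general position and leaves only finitely many candidates for almost every population, but that it is not injective on positive distributions. The following questions remain open.

\textbf{Generic uniqueness:} We do not know whether ``finitely many alternatives'' in (I4) can be replaced by ``no alternative''. We also do not know whether (I5) holds for $m=3$ and $m=4$.

\textbf{Unrestricted competitors:} Property (I1) compares distributions within $\Mfix$, and (I3) bounds the size of the competing sample. It would be interesting to remove these restrictions. Note also that (I3) requires many items and says nothing about small studies.

\textbf{Stability:} Our results concern exact equality of depth functions. A quantitative version of Lemma~\ref{lem:rigidity} would give finite-sample power bounds for the test in Section~\ref{sec:comparison}.

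\appendix

\section{Proofs of Section~\ref{sec:properties}}

We begin with some elementary facts. The first three are close to observations in~\cite{bsjn23,bsnj24}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $S\in\Sscr$, then $x\notin\gamma(S\setminus\{x\})$ for all $x\in S$.
\item If $\#S\ge2$ and every $x\in S$ misses a pair that all other members of $S$ contain, then $S\in\Sscr$.
\item $\{x,y\}\in\Sscr$ if and only if $x$ and $y$ differ in at least two pairs.
\item If $Z(\nu)>0$, then $D(p,\nu)\ge\nu(p)/4$ for all $p\in\Pcal$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x\in\gamma(S\setminus\{x\})$, then $\gamma(S)=\gamma(S\setminus\{x\})$, which proves Claim~1. In Claim~2, $\bigcap S$ is a witness.

For Claim~3 we have to decide whether $\gamma(\{x,y\})$ contains a third poset. It does not if $x,y$ differ in one pair. If neither contains the other, take $x\cap y$. If $x\subset y$ and $\#(y\setminus x)\ge2$, some pair of the transitive reduction of $y$ is not in $x$. Deleting it from $y$ gives a third poset.

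For Claim~4, let $\rho$ be the probability of the posets that differ from $p$ in at least two pairs. Claim~3 gives $U(p,\nu)\ge\nu(p)\rho$. Any two distinct posets that differ from $p$ in at most one pair have $p$ in their closure. So every $S\in\Sscr$ with $p\notin\gamma(S)$ contains a poset counted by $\rho$, and
$Z(\nu)-U(p,\nu)\le\rho\prod_x(1+\nu(x))\le3\rho$.
Hence $\nu(p)(1-D(p,\nu))\le3D(p,\nu)$, and the claim follows.
\end{proof}

\subsection{Common Comparability Graph}

A \textit{face} of $\{0,1\}^E$ is obtained by fixing some coordinates, and a \textit{half} by fixing exactly one. Let $\spn{S}$ be the smallest face containing $S$. We call $S$ \textit{independent} if $\#S\ge2$ and $x\notin\spn{S\setminus\{x\}}$ for all $x\in S$. For $u\colon\{0,1\}^E\to[0,\infty)$ and a face $F$, set
\[
W_u(F)=\sum_{S\text{ independent},\ \spn S=F}u^S,\qquad
P_u(F)=\sum_{\#S=2,\ \spn S=F}u^S .
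\]

\begin{lemma}\label{lem:inversion}
Let $\nu,\nu'$ be distributions on $\Ocal_G$ and $\Ocal_{G'}$, neither a point mass. They have the same depth if and only if $G=G'$ and $W_{\nu'}=\lambda W_\nu$ for some $\lambda>0$.
\end{lemma}
\begin{proof}
Let $\emptyset\ne S\subseteq\Ocal_G$. The poset $\bigcap S$ consists of the edges that all members of $S$ direct in the same way. Thus $\bigcap S$ and $\spn S$ determine each other. The union $\bigcup S$ contains both directions of every edge of $G$, except for the reversals of the pairs in $\bigcap S$. Let $\Pcal_G$ be the set of posets whose comparability graph is contained in $G$. By antisymmetry,
\[
\gamma(S)=\Bigl\{p\in\Pcal_G\Bigm|\bigcap S\subseteq p\Bigr\}.
\]
By Claims~1 and~2 of Lemma~\ref{lem:basic}, $S\in\Sscr$ if and only if $S$ is independent.

In particular, the depth of $\nu$ is positive at its atoms and vanishes outside $\Pcal_G$, so it determines $G$. For $q\in\Pcal_G$, let $F_q$ be the face in which exactly the edges directed by $q$ are fixed, with these directions. For $p\in\Pcal_G$ we obtain
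\[
D(p,\nu)=\sum_{q\in\Pcal,\ q\subseteq p}\frac{W_\nu(F_q)}{Z(\nu)} .
\]
By induction on $\#p$, the depth determines every $W_\nu(F_p)/Z(\nu)$, and conversely. On all other faces $W_\nu$ vanishes, and $Z(\nu)=\sum_FW_\nu(F)$. This proves the claim.
\end{proof}

Let $u,u'\colon\{0,1\}^E\to[0,\infty)$ have supports $A,A'$. We call $u$ and $u'$ \textit{matched} if the following holds for every face $F$.
\begin{enumerate}
\item[(M1)] $F=\spn S$ for some $S\subseteq A$ with $\#S\ge2$ if and only if the same is true for $A'$. Such faces are called \textit{spanned}.
\item[(M2)] If no independent set $S$ with $\#S\ge3$ and $\spn S=F$ is contained in $A$ or in $A'$, then $P_u(F)=P_{u'}(F)$.
\end{enumerate}
The restrictions of matched functions to a face are matched. The next lemma is the core of the classification.

\begin{lemma}\label{lem:rigidity}
Let $u\ne u'$ be matched and $\#A\ge3$. Then $X=A\cup A'$ is a cube of dimension at least two, and on $X$
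\[
\varphi:=\frac{u-u'}{u+u'}=\theta\chi\qquad\text{for some }0<|\theta|\le1 .
\]
\end{lemma}
\begin{proof}
A face $F$ contains at least two points of $A$ if and only if it contains a spanned face, and then $\spn{A\cap F}$ is the largest one. It contains at least three points of $A$ if and only if it contains two different spanned faces, because $\spn{x,y}\ne\spn{x,z}$ for $y\ne z$. By (M1), all of this holds for $A'$ with the same spanned faces.

In particular, $\#A'\ge3$ and $\spn A=\spn{A'}$. We delete the coordinates that are fixed in this face. Then every half $H$ meets both $A$ and $A'$ in a nonempty proper subset, and
\begin{equation}\label{eq:counts}
\min\{\#(A\cap H),3\}=\min\{\#(A'\cap H),3\}.
\end{equation}
Call $H$ \textit{large} if this number is three. Note that for $x,y\in A\cap A'$, the equation $u(x)u(y)=u'(x)u'(y)$ is equivalent to $\varphi(x)=-\varphi(y)$. We use induction on $\#A$ and distinguish three cases.

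\smallskip
\textit{Case 1: No half is large.} Then $\#A=\#A'\in\{3,4\}$ by~\eqref{eq:counts}. Group the coordinates according to the way in which they split $A$ into two parts. There are two or three groups. Every coordinate $e$ has a half $H$ with exactly two points of $A$, and the coordinates fixed in $\spn{A\cap H}$ are exactly those in the group of $e$. Since $\spn{A\cap H}=\spn{A'\cap H}$, the set $A'$ gives the same groups, and the same two complementary patterns on each group. So $A$ and $A'$ lie in one cube $C$ of dimension $d\in\{2,3\}$ whose blocks are these groups.

If $\#A=3$, label the majority pattern of each block by $0$. By~\eqref{eq:counts} the labels are the same for $A'$. Hence $A=A'=\{00,10,01\}$ or $A=A'=\{100,010,001\}$. If $\#A=4$ and $d=2$, then $A=A'=C$. If $\#A=4$ and $d=3$, all three splittings into two pairs occur. Then any two points of $A$ differ in exactly two blocks, so $A$ is a parity class of $C$, and so is $A'$.

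If $A$ and $A'$ are different parity classes, the claim holds with $|\theta|=1$. If $A=A'=C$, then (M2) gives $\varphi(x)=-\varphi(y)$ for all neighbors, and the claim holds as well. In the remaining configurations $A=A'$, and no two-element subset of $A$ spans the same face as another independent subset of $A$. Then (M2) gives $\varphi(x)=-\varphi(y)$ for all distinct $x,y\in A$. This forces $\varphi=0$, contradicting $u\neq u'$.

\smallskip
\textit{Case 2: Some half is large, and $u=u'$ on every large half.} Then $\#(A\cap H)=\#(A'\cap H)$ for all halves, and $\#A=\#A'\ge4$. If $\#A\ge5$, every coordinate has a large half, so at most one point lies in no large half. If $\#A=4$, then $A$ and $A'$ share the three points of a large half, and the equal counts force their fourth points to agree in every coordinate. In both situations $u$ and $u'$ differ at exactly one point $x$.

By symmetry, assume $u(x)>u'(x)$, so that $A'\subseteq A$. Let $y\in A\setminus\{x\}$ be closest to $x$ in Hamming distance. Then $\spn{x,y}$ contains no third point of $A$. Now (M2) gives $u(x)u(y)=u'(x)u'(y)=u'(x)u(y)$, a contradiction.

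\smallskip
\textit{Case 3: $u\ne u'$ on some large half $H$.} Let $e$ be the coordinate fixed in $H$. By induction, $C_0=X\cap H$ is a cube with blocks $B_1,\dots,B_k$, $k\ge2$, and $\varphi$ is a nonzero multiple of its parity. Every facet of $C_0$ contains at least two points of $A$ and at least two of $A'$. This is clear if $|\varphi|<1$ on $C_0$. If $|\varphi|=1$ on $C_0$, it holds because $\#(A\cap H)\ge3$ forces $k\ge3$.

Take $x\in X\setminus H$, an index $j\le k$ and a coordinate $g\in B_j$, and let $H'=\{y\mid y_g=x_g\}$. The half $H'$ contains $x$ and the facet $C_0\cap H'$. So it is large and $u\ne u'$ on it. By induction, $X\cap H'$ is a cube on which $\varphi$ has opposite values at neighbors. The coordinate $e$ is not constant on this cube, so it lies in one of its blocks, say $N$. Therefore
\begin{equation}\label{eq:glue}
(X\cap H')\setminus H=(C_0\cap H')+N .
\end{equation}
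The coordinates in $N$ are constant on $C_0\cap H'$, so $N$ is disjoint from all $B_l$ with $l\ne j$.

Thus $x$ agrees with a point of $C_0$ on every block $B_l$, $l\ne j$. Since $j$ is arbitrary and $k\ge2$, there is a unique $c(x)\in C_0$ that agrees with $x$ on all of $B_1,\dots,B_k$. The point $x+N\in C_0\cap H'$ agrees with $x$ on the blocks $B_l$, $l\neq j$, and at $g$, so it equals $c(x)$. Hence $N$ is the set $N(x)$ of coordinates in which $x$ and $c(x)$ differ. It does not depend on $j$ and is disjoint from all of $B_1,\dots,B_k$.

Equation~\eqref{eq:glue} now says the following: for every facet $C_1$ of $C_0$ that contains $c(x)$,
\[
\{y\in X\setminus H\mid c(y)\in C_1\}=C_1+N(x).
\]
Since $k\ge2$, any two neighbors in $C_0$ lie in a common facet. Passing from neighbor to neighbor, we obtain $X\setminus H=C_0+N$ for one set $N$. So $X$ is a cube with blocks $B_1,\dots,B_k,N$. Any two neighbors in $X$ agree on some $B_j$ and therefore lie in one of the halves $H'$ considered above. Hence $\varphi$ has opposite values at all neighbors in $X$, which proves the claim.
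\end{proof}

\begin{theorem}\label{th:classification}
Let $\nu\ne\nu'$ be distributions on $\Ocal_G$ and $\Ocal_{G'}$, neither a point mass. They have the same depth if and only if $G=G'$ and one of the following holds.
\begin{enumerate}
\item Both have exactly two atoms, and the two pairs of atoms have the same intersection.
\item They are parity twins.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inversion} we may assume $G=G'$, and we have to decide when $W_{\nu'}=\lambda W_\nu$. This clearly holds in Situation~1. The rest of the proof has three parts.

\smallskip
\textit{Part 1: Equal depth gives Situation~1, or~\eqref{eq:twins} and (T1).} Put $u=\nu$ and $u'=\nu'/\sqrt\lambda$. Then $u\ne u'$, because $\nu\neq\nu'$ both sum to one. A minimal set spanning a face with more than one point is independent. So $W_\nu(F)>0$ if and only if $F$ is spanned by at least two atoms of $\nu$, and $u,u'$ are matched. If one of the distributions has two atoms, there is only one spanned face, and we are in Situation~1.

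Otherwise, Lemma~\ref{lem:rigidity} gives a cube $C=A\cup A'\subseteq\Ocal_G$ on which $u=\pi(1+\theta\chi)$ and $u'=\pi(1-\theta\chi)$, with $\pi=(u+u')/2>0$. Consider a two-dimensional subcube, and let $a$ and $b$ be the products of $\pi$ over its even and its odd diagonal. The subcube contains no independent set of three or more points, so (M2) gives
\[
(1+\theta)^2a+(1-\theta)^2b=(1-\theta)^2a+(1+\theta)^2b ,
\]
that is, $a=b$. Thus all mixed second differences of $\log\pi$ vanish, and $\log\pi$ is affine in $\omega$. After normalizing $\pi$, we obtain~\eqref{eq:twins} and (T1).

\smallskip
\textit{Part 2: Given~\eqref{eq:twins} and (T1), equal depth implies (T2).} Let $b_j=\pi(\omega_j=0)-\pi(\omega_j=1)$ and $\kappa=b_1\cdots b_d$. The normalizing constants in~\eqref{eq:twins} are $\alpha=1+\theta\kappa$ and $\alpha'=1-\theta\kappa$. We identify a subcube of $C$ with the face it spans. No other faces have positive weight.

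All pairs of opposite points of a subcube $F$ have the same $\pi$-product $k_F$. If $F$ has odd dimension, the two points of each pair have different parities. If it has positive even dimension, half of the pairs consist of two even points and half of two odd points. In both cases
\begin{equation}\label{eq:pairs}
\alpha'^2P_{\nu'}(F)=\alpha^2P_\nu(F).
\end{equation}
In dimension at most two we have $W=P$, and in dimension two this value is positive. Hence $\lambda=\alpha^2/\alpha'^2$.

For $d=2$ there is nothing to prove, so let $F$ be a subcube of dimension three. Each member of an independent set has a block in which it differs from all other members, and for three or more members these blocks are distinct. So the independent subsets of $F$ with at least three points are exactly the triples of neighbors, within $F$, of a point $z\in F$. Such a triple has $\pi$-product $k_F\pi(z)$, and its points have parity $-\chi(z)$. Let $\kappa_F$ be the mean of $\chi$ under $\pi$ conditioned on $F$. Then
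\[
W_\nu(F)-P_\nu(F)=\frac{k_F}{\alpha^3}\sum_{z\in F}\pi(z)(1-\theta\chi(z))^3
=\frac{k_F\,\pi(F)}{\alpha^3}\bigl(1+3\theta^2-(3\theta+\theta^3)\kappa_F\bigr).
\]
The same formula holds for $\nu'$ with $-\theta$ and $\alpha'$. Together with~\eqref{eq:pairs}, the equation $W_{\nu'}(F)=\lambda W_\nu(F)$ simplifies to
\[
(1+3\theta^2)\,\kappa+(3+\theta^2)\,\kappa_F=0 .
\]
If $d=3$, then $\kappa_F=\kappa$, so $\kappa_F=0$. If $d\ge4$, reversing one fixed block of $F$ changes the sign of $\kappa_F$, and the two equations again give $\kappa_F=0$. Now $\kappa_F=\pm b_ib_jb_l$, where $i,j,l$ are the free blocks of $F$. So at most two of the $b_j$ are nonzero, which is (T2).

\smallskip
\textit{Part 3: Parity twins have the same depth.} For $d=2$ this is~\eqref{eq:pairs}. For $d\ge3$, (T2) gives $\kappa=0$ and $\alpha=\alpha'=1$. By~\eqref{eq:pairs}, $W_\nu$ and $W_{\nu'}$ agree on subcubes of dimension at most two. A subcube $F$ of higher dimension has a free block $j$ with $b_j=0$. Reversing this block preserves $F$, $\pi$ and independence, and it exchanges $\nu$ and $\nu'$. Hence $W_\nu(F)=W_{\nu'}(F)$.
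\end{proof}

\begin{corollary}\label{cor:power}
Let $\nu\in\Mfix$ have at least three atoms. Then at most one other distribution in $\Mfix$ has the same depth. If the number of atoms is not a power of two, there is none.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:classification}, only the uniqueness of a parity twin remains to be shown. The support $A$ of $\nu$ is either the cube $C$ or a parity class of $C$ with $d\ge3$. In both cases the blocks are the groups of nonconstant coordinates that split $A$ in the same way, so $A$ determines $C$. If $A=C$, the ratio of the two diagonal products of $\nu$ on a two-dimensional subcube determines the function $\theta\chi$, and then $\pi\propto\nu/(1+\theta\chi)$. If $A$ is a parity class, then $\theta\chi=1$ on $A$ and $\pi\propto\nu$ on $A$. This determines $\pi$, because $\log\pi$ is affine and a parity class affinely spans $\mathbb{R}^d$ for $d\ge3$.
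\end{proof}

\subsection{Samples in General Position}

Let $K=K(n)$ be the smallest integer with $K!\ge n^4$. Then $K=O(\log n/\log\log n)$.

\begin{theorem}\label{th:general}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and let $(x_1,\dots,x_n)$ be in $(4K+1)$-general position. Then every sample of at most $n$ posets with the same empirical depth is a rearrangement of $(x_1,\dots,x_n)$.
\end{theorem}
\begin{proof}
Throughout, $n$ is sufficiently large. We write $U,Z,D$ for the given sample and $U',Z'$ for the competing one. Under any distribution, the sets of size $k$ have total weight at most $1/k!$. So the sets with more than $K$ elements have total weight at most $\tau=n^{-4}$.

The $x_i$ are distinct. By Claim~2 of Lemma~\ref{lem:basic}, $x_J=\{x_j\mid j\in J\}$ is a ufg set whenever $2\le\#J\le K$. We give the index set $J$ the weight $n^{-\#J}$ and put
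\[
z=\sum_{k=2}^K\binom nk n^{-k},\qquad s=\sum_{k=2}^K\binom{n-1}{k-1}n^{-k}.
\]
Since $z\to\exp(1)-2$, we have $Z\ge z\ge0.7$. For $p\in\Pcal$ let
\[
\Fcal_p=\{J\mid 2\le\#J\le K,\ p\in\gamma(x_J)\}.
\]
Then $U(p)$ exceeds the weight of $\Fcal_p$ by at most $\tau$. Any two members of $\Fcal_p$ intersect: for disjoint $J,J'$, general position gives a pair in $\bigcap x_J$ that is not in $\bigcup x_{J'}$. We also use that the index sets containing two given indices have total weight at most $n^{-2}(1+1/n)^{n}\le3/n^2$.

\smallskip
\textit{Part 1: Deep posets are attached to one observation.} Let $D(p)\ge1/(4n)$. Then $\Fcal_p$ has weight at least $0.7/(4n)-\tau\ge1/(6n)$. Suppose that its members have no common index. Fix $J_0\in\Fcal_p$ and, for each $i\in J_0$, a set $J_i\in\Fcal_p$ with $i\notin J_i$. Every member of $\Fcal_p$ contains some $i\in J_0$ and some index of $J_i$. So $\Fcal_p$ has weight at most $3K^2/n^2$, a contradiction.

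Hence all members of $\Fcal_p$ contain some index $i$, and we say that $p$ is \textit{attached} to $i$. Moreover:
\begin{itemize}
\item[$(*)$] For every set $R\not\ni i$ of at most $4K$ indices, some $J\in\Fcal_p$ satisfies $\#J\le4$ and $J\cap R=\emptyset$.
\end{itemize}
Indeed, the index sets that contain $i$ and have at least five elements weigh at most $n^{-1}\sum_{k\ge4}1/k!<0.06/n$. Those that contain $i$ and meet $R$ weigh at most $12K/n^2$. The sum is less than $1/(6n)$. In particular, $(*)$ shows that $i$ is unique.

\smallskip
\textit{Part 2: Exactly one competing observation is attached to each index.} Since the depths agree, $Z'>0$. By Claim~4 of Lemma~\ref{lem:basic}, every competing observation has depth at least $1/(4n)$ and is therefore attached to an index. Three posets cannot pairwise differ in exactly one pair. So by Claim~3, every ufg set contains a ufg set of size two, and $Z'\ge n^{-2}$.

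Suppose that no competing observation is attached to $i$, and let $S$ be a nonempty set of at most $K$ of them. By $(*)$, each $y\in S$ lies in $\gamma(x_{J_y})$ for a set $J_y\not\ni i$ of size at most four. By general position, some pair belongs to all $x_j$ with $j\in\bigcup_yJ_y$, but not to $x_i$. It belongs to every $y\in S$, so $x_i\notin\gamma(S)$. Hence $D(x_i)=U'(x_i)/Z'\le\tau n^2=n^{-2}$. This contradicts $D(x_i)\ge1/(4n)$.

So the competing sample consists of $n$ distinct posets $y_1,\dots,y_n$, with $y_i$ attached to $i$.

\smallskip
\textit{Part 3: $y_i=x_i$.} Let $I$ be an index set with $2\le\#I\le K$, and let $i\in I$. By $(*)$, choose for each $j\in I\setminus\{i\}$ a set $J_j\in\Fcal_{y_j}$ of size at most four that avoids $i$. Let $R$ be their union, and choose $J_i\in\Fcal_{y_i}$ of size at most four that avoids $R$. Some pair belongs to all $x_l$, $l\in R$, and to no $x_l$, $l\in J_i$. It belongs to all $y_j$, $j\in I\setminus\{i\}$, but not to $y_i$. By Claim~2 of Lemma~\ref{lem:basic}, $\{y_j\mid j\in I\}\in\Sscr$.

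It follows that $U'(y_i)\ge s$. Since $Z'\le z+\tau$ and $s\le z$,
\[
U(y_i)=\frac{Z}{Z'}\,U'(y_i)\ge\frac{zs}{z+\tau}\ge s-\tau .
\]
All members of $\Fcal_{y_i}$ contain $i$. If some set $\{i,j\}$, $j\ne i$, were missing from $\Fcal_{y_i}$, we would get $U(y_i)\le s-n^{-2}+\tau<s-\tau$. Therefore
\[
y_i\in\gamma(\{x_i,x_j\})\qquad\text{for all }i\ne j .
\]
Suppose that $y_i$ and $x_i$ differ in a pair $e$. Then every $x_j$, $j\ne i$, agrees with $y_i$ on $e$. So does every $y_j$, $j\ne i$, because $y_j\in\gamma(\{x_j,x_l\})$ for $l\notin\{i,j\}$. Thus $x_i\notin\gamma(\{y_1,\dots,y_n\})$ and $D(x_i)=0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:random}
Fix $r\ge1$ and $c>0$. Let the performance values of $m\ge n^c$ algorithms under $r$ measures on $n$ data sets be independent draws from a continuous distribution. With probability tending to one as $n\to\infty$, the sample of dominance posets is, up to order, the only sample of size at most $n$ with its empirical depth.
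\end{corollary}
\begin{proof}
Each of the $\lfloor m/2\rfloor$ pairs $(1,2),(3,4),\dots$ belongs to each observation with probability $2^{-r}$, and all these events are independent. With $\ell=4K+1$, the probability that $\ell$-general position fails is therefore at most
$(2n+1)^\ell\exp(-\lfloor m/2\rfloor2^{-r\ell})$.
This tends to zero because $\ell=o(\log n)$. Now apply Theorem~\ref{th:general}.
\end{proof}

\subsection{Distributions on All Posets}

The last two theorems use an expansion at the point mass $\delta_{p_\Delta}$. Let $\Pcal_1$ be the set of posets with exactly one pair and $\Pcal_2$ the set of posets with at least two. We abbreviate the pair $(a,b)$, and the poset consisting of this pair, by $ab$. Let $[q]$ be the indicator function of $\{p\in\Pcal\mid p\subseteq q\}$. These functions form a basis of $\mathbb{R}^\Pcal$. Let $\hat U(q)$ be the coefficient of $[q]$ in $U(\cdot,\nu)$.

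For a real function $\mu$ on $\Pcal_1\cup\Pcal_2$, consider
\begin{equation}\label{eq:nu}
\nu=\Bigl(1-\varepsilon\sum_q\mu(q)\Bigr)\delta_{p_\Delta}+\varepsilon\mu .
\end{equation}
The only ufg sets with exactly one nontrivial member are the sets $\{p_\Delta,q\}$ with $q\in\Pcal_2$. The closure of such a set has indicator $[q]$. Hence, as polynomials in $(\varepsilon,\mu)$,
\begin{equation}\label{eq:expansion}
\begin{aligned}
\hat U(q)&=\varepsilon\mu(q)+O(\varepsilon^2)&&\text{for }q\in\Pcal_2,\\
\hat U(f)&=\varepsilon^2Q_f(\mu)+O(\varepsilon^3)&&\text{for }f\in\Pcal_1,\\
Z(\nu)-U(p_\Delta,\nu)&=\varepsilon^2R(\mu)+O(\varepsilon^3).
\end{aligned}
\end{equation}
Here $R(\mu)$ is the sum of $\mu(x)\mu(y)$ over all $\{x,y\}\in\Sscr$ with $x\cap y\ne\emptyset$. The quadratic form $Q_f$ collects the contributions of the ufg sets $\{x,y\}$ and $\{p_\Delta,x,y\}$ with $x,y$ nontrivial. If $x\in\Pcal_1$, the triple $\{p_\Delta,x,y\}$ is never a ufg set, since $x\in\gamma(\{p_\Delta,y\})$ or $p_\Delta\in\gamma(\{x,y\})$.

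\begin{theorem}\label{th:finite}
Let $m\ge3$. ``Almost every'' refers to Lebesgue measure on the simplex of distributions on a set $\Acal\subseteq\Pcal$.
\begin{enumerate}
\item If $\Acal$ contains all posets with at most two pairs, then almost every distribution on $\Acal$ shares its depth with only finitely many distributions on $\Acal$.
\item Let $M$ be the disjoint union of nonempty sets $M_1,M_2$, and let $\Acal$ consist of all subsets of $M_1\times M_2$. Then almost every distribution on $\Acal$ lies in a manifold of dimension at least $\#M_1\cdot\#M_2$ of distributions with the same depth.
\end{enumerate}
\end{theorem}
\begin{proof}
For Claim~1, we first find a distribution on $\Acal$ at which the differential of $\nu\mapsto D(\cdot,\nu)$ is injective on the hyperplane $\sum_p\nu(p)=1$.

For $f,g\in\Pcal_1$ write $f\sim g$ if $f\cup g$ is not a poset. For $f\neq g$, the closure of $\{f,g\}$ has indicator $[f]+[g]-[p_\Delta]$ if $f\sim g$, and $[f\cup g]$ otherwise. So $Q_f(\mu)=\mu(f)\sum_{g\sim f}\mu(g)$ for $\mu$ supported on $\Pcal_1$. At $\mu=1_{\Pcal_1}$, the derivative in a direction $h$ supported on $\Pcal_1$ satisfies
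\[
\sum_{f\in\Pcal_1}h(f)\,dQ_f(h)=\sum_{\{f,g\}:\ f\sim g}(h(f)+h(g))^2 .
\]
This is positive for $h\ne0$, because every $ab$ lies in a triangle $ab\sim bc\sim ca\sim ab$. Hence the matrix $(\partial Q_f/\partial\mu(g))_{f,g\in\Pcal_1}$ is invertible. It remains invertible at
\[
\mu=1_{\Pcal_1}+\eta\,\delta_{\{12,13\}}+\eta\,\delta_{\{12,32\}}
\]
for small $\eta>0$. Fix this $\mu$. By Claim~3 of Lemma~\ref{lem:basic}, $R(\mu)=\eta^2$, and $dR(h)=0$ at $\mu$ for every $h$ supported on $\Pcal_1$.

Let $\Phi_\varepsilon$ be the vector of the left-hand sides of~\eqref{eq:expansion}, divided by $\varepsilon$, $\varepsilon^2$ and $\varepsilon^2$, respectively. It is polynomial in $(\varepsilon,\mu)$. We claim that the linear map $(k,c)\mapsto d\Phi_0(k)-c\,\Phi_0(\mu)$ is injective. Let $(k,c)$ be in its kernel. The first group of components gives $k=c\mu+h$ with $h$ supported on $\Pcal_1$. The last component gives $2cR(\mu)=cR(\mu)$, so $c=0$. The middle group then gives $h=0$.

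By continuity, the claim also holds for $\Phi_\varepsilon$ with small $\varepsilon>0$. For such $\varepsilon$,~\eqref{eq:nu} is a distribution on $\Acal$ with $Z>0$, and $\mu$ is an affine coordinate system of the hyperplane. If $dD(k)=0$, then $d(U,Z)(k)=c\,(U,Z)$ with $c=dZ(k)/Z$. Since $\Phi_\varepsilon$ is a linear image of $(U,Z)$, this gives $d\Phi_\varepsilon(k)=c\,\Phi_\varepsilon(\mu)$ and thus $k=0$.

Let $t=\#\Acal-1$. On the simplex of $\Acal$, the depth values are rational functions over $\mathbb{Q}$ of $t$ free probabilities, and their Jacobian has rank $t$ at some point. So $t$ of these functions are algebraically independent. For almost every $\nu$, the $t$ free probabilities are algebraically independent numbers. Then the depth values of $\nu$ generate a countable field $L$ of transcendence degree $t$. If $\nu'$ on $\Acal$ has the same depth, the field generated by its probabilities contains $L$ and has transcendence degree at most $t$. So these probabilities are algebraic over $L$. The set of all such $\nu'$ is therefore countable. It is also semialgebraic, so it has finitely many connected components and is finite.

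For Claim~2, identify $\Acal$ with $\{0,1\}^k$, where $k=\#M_1\cdot\#M_2$. The closure of a ufg set in $\Acal$ is a face of dimension at least two. Its indicator is orthogonal to the $k+1$ functions $x\mapsto(-1)^{\sum_{j\in J}x_j}$ with $\#J\ge k-1$. So the depth maps a simplex of dimension $2^k-1$ into a linear space of dimension $2^k-k-1$. Its Jacobian has maximal rank on an open set of full measure, and the constant rank theorem gives the claim.
\end{proof}

Let $p^*=\{(b,a)\mid(a,b)\in p\}$ be the reversal of $p$, and let $\nu^*(p)=\nu(p^*)$. The last proof reduces the problem to one scalar equation, in the manner of a Lyapunov--Schmidt reduction.

\begin{theorem}\label{th:counter}
Let $m\ge5$ and $0<\delta<1/2$. There is a strictly positive distribution $\nu$ on $\Pcal$ such that $\nu$ and $\nu^*$ have the same depth and
\[
\sum_{b=2}^m\nu(1b)\ge(1-\delta)\,(1-\nu(p_\Delta)).
\]
In particular, $\nu\ne\nu^*$.
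\end{theorem}
\begin{proof}
Since $D(p,\nu^*)=D(p^*,\nu)$, it suffices to achieve $\hat U(q)=\hat U(q^*)$ for all $q$. We take $\nu$ of the form~\eqref{eq:nu}, with $\mu$ invariant under the group $\Gamma$ of all permutations of $\{2,\dots,m\}$. Then the equations for $p_\Delta$ and for $ab$ with $a,b\ne1$ hold automatically. The remaining equations for $\Pcal_1$ are equivalent to
\[
\Lambda:=\sum_{b=2}^m\bigl(\hat U(1b)-\hat U(b1)\bigr)=0 .
\]
By~\eqref{eq:expansion}, $\Lambda=\varepsilon^2Q(\mu)+O(\varepsilon^3)$ with $Q=\sum_b(Q_{1b}-Q_{b1})$.

\smallskip
\textit{Part 1: $Q$ takes both signs.} Let $\mu^0$ be the indicator of the set of posets $1b$, $b\ge2$. The union of any two of them is a poset, so $Q(\mu^0)=0$. For another nontrivial poset $y$, let $\beta(y)$ be the derivative of $Q$ at $\mu^0$ in the direction $\delta_y$. It is obtained by expanding the indicators of the closures of the ufg sets $\{1b,y\}$, adding the coefficients of all $[1c]$ and subtracting those of all $[c1]$. We need three values.
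\begin{itemize}
\item Let $y_0=23$. For $b=2$ the indicator is $[12]+[23]-[p_\Delta]$, and otherwise it is $[1b,23]$. So $\beta(y_0)=1$.
\item Let $y_1=\{12,34,35\}$. For $b=2$ the indicator is $[y_1]-[34,35]$. For $b=3$ it is $[y_1]+[12,13]-[12]$. For $b\ge4$ it is $[y_1\cup\{1b\}]$. So $\beta(y_1)=-1$.
\item Consider $y_1^*=\{21,43,53\}$. For $b\notin\{4,5\}$ the indicator is $[y_1^*]+[1b,43,53]-[43,53]$. For $b=4$ it is $[y_1^*]+[14,53]-[53]$, and $b=5$ is symmetric. So $\beta(y_1^*)=0$.
\end{itemize}
Let $\rho^+$ be the indicator of the $\Gamma$-orbit of $y_0$, and let $\rho^-$ be the indicator of the union of the orbits of $y_1$ and $y_1^*$. Put
\[
\mu^\pm=\mu^0+\eta\rho^\pm+\eta^2\,1_{\Pcal_1\cup\Pcal_2}.
\]
Both functions are strictly positive and $\Gamma$-invariant, and their restrictions to $\Pcal_2$ are invariant under reversal. We fix $\eta>0$ so small that $Q(\mu^-)<0<Q(\mu^+)$ and that the posets $1b$ carry more than a fraction $1-\delta$ of the total mass of both.

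\smallskip
\textit{Part 2: Solving the equations.} Let $\mu_t=(1-t)\mu^-+t\mu^+$ for $t\in[0,1]$. Let $V$ be the space of $\Gamma$-invariant functions $v$ on $\Pcal_2$ with $v(q^*)=-v(q)$, and take $\mu=\mu_t+v$. The function
\[
q\mapsto\bigl(\hat U(q)-\hat U(q^*)\bigr)/\varepsilon,\qquad q\in\Pcal_2,
\]
belongs to $V$, is polynomial in $(\varepsilon,t,v)$, and equals $2v$ at $\varepsilon=0$ by~\eqref{eq:expansion}. So the equations for $\Pcal_2$ have the form $v=\varepsilon\Psi(\varepsilon,t,v)$ with a polynomial map $\Psi$ into $V$. For small $\varepsilon$, the right-hand side is a contraction of the unit ball of $V$, uniformly in $t\in[0,1]$. Its fixed point $v(\varepsilon,t)$ is continuous in $t$ and uniformly of order $\varepsilon$.

Along these solutions, $\Lambda/\varepsilon^2=Q(\mu_t)+O(\varepsilon)$. For small $\varepsilon>0$ this is negative at $t=0$ and positive at $t=1$, so it vanishes for some $t$. The corresponding $\nu$ satisfies all equations. For small $\varepsilon$ it is a strictly positive distribution and satisfies the stated inequality.
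\end{proof}

\end{document}
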